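# Convergence of a Stochastic Remes Algorithm: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

Walk's almost sure convergence theorem for the stochastic Remes algorithm is false as printed for two or more interior nodes, because his rule of shortening steps can jam at a vertex. Under his hypotheses, which include an inward-pointing drift, a short proof gives the full conclusion once shortening is replaced by projection; for one interior node the two rules coincide. The same proof shows that, up to a null set, the original algorithm converges to the solution exactly when its iterates do not tend to the boundary.

## 1. INTRODUCTION

A stochastic iteration that is confined to a convex set needs a rule for steps that would leave the set. One may project the proposed point onto the set, or shorten the step while keeping its direction. Projected iterations are usually analyzed by interpolating the iterates, proving equicontinuity, and passing to a constrained differential equation (see Kushner and Clark [4], Kushner and Yin [5], and, for a detailed treatment of boxes, Borowski and Miasojedow [1]). Shortening is known to cause jamming in deterministic optimization (Wolfe [11]).

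This paper concerns the algorithm of Walk [9] for the Tchebycheff approximation of a function $f\in C^2[0,1]$ observed with noise. It moves $N$ interior nodes in a simplex and shortens its steps at the boundary. The main result [9, Theorem 1] asserts almost sure (a.s.) convergence of the nodes, the coefficients and the error estimate, under either of two sets of noise conditions. **For $N\geqslant2$ this assertion is false, so it cannot be proved as printed.** We prove the same conclusion, under the same hypotheses and for every $N$, with projection in place of shortening. This contains Walk's theorem for $N=1$. For his unaltered algorithm and every $N$, we determine the event on which the conclusion holds. His result on rates of convergence is not reconsidered.

The argument in [9], the only one I know for this algorithm, passes through three auxiliary constrained recursions and tracks their distances by moduli of continuity. The proof below uses one explicit change of variables and one Lyapunov function. The boundary correction increases this function, so it needs no separate estimate, and no differential equation is involved.

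Several ingredients are borrowed. Subtracting a weighted mean of the noise goes back at least to Ljung [7] and Walk [9]; see also Wang, Chong and Kulkarni [10] and, for a recent use, Chandak [2]. Our term for the state-dependent noise is Walk's summation by parts, written as a perturbation of the state in the manner of [5]. The quadratic penalty is a standard device, and the closing drift argument is familiar from randomly truncated algorithms (Chen and Zhu [3], Lelong [6]).

Section 2 describes the model. The convergence theorem is proved in Section 3, and the counterexample is given in Section 4.

## 2. THE MODEL

Let $f,h_0,\dots,h_N\in C^2[0,1]$, $N\geqslant1$, where both $h_0,\dots,h_N$ and $f,h_0,\dots,h_N$ are Haar systems. Put
$$K:=\{x\in\mathbb R^N;\ 0<x_1<\dots<x_N<1\},\qquad x_0:=0,\quad x_{N+1}:=1.$$
Norms $|\cdot|$ and inner products $(\cdot,\cdot)$ are Euclidean. For $x\in K$ the linear system
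$$(-1)^i\Big[f(x_i)-\sum_{k=0}^N a_kh_k(x_i)\Big]=\lambda\qquad(i=0,\dots,N+1)\tag{1}$$
in $(a_0,\dots,a_N,\lambda)$ has a unique solution
$$\Theta(x)=(A_0(x),\dots,A_N(x),L(x))^{\mathsf T}=M(x)\,(f(x_0),\dots,f(x_{N+1}))^{\mathsf T}.$$
The matrix $M(x)$ does not depend on $f$ and is of class $C^2$ by Cramer's rule. Define $g=(g_1,\dots,g_N)$ by
$$g_i(x):=(-1)^i\Big[f'(x_i)-\sum_{k=0}^N A_k(x)h_k'(x_i)\Big].$$

We use the following standing assumptions of [9, Sect. 2], where (2) and (3) are quoted from Meinardus [8]. The best approximation $\sum a_k^*h_k$ has alternant $(0,x^*,1)$, with $x^*\in K$, and signed error $\lambda^*\ne0$. With $s:=\operatorname{sgn}\lambda^*$,
$$\Theta(x^*)=(a_0^*,\dots,a_N^*,\lambda^*)^{\mathsf T},\qquad g(x^*)=0,\tag{2}$$
$$sL(x)<|\lambda^*|,\qquad(\nabla L(x),g(x))>0\qquad(x\in K,\ x\ne x^*).\tag{3}$$
Further, $\tau>0$ is such that the simplex
$$K_\tau:=\{x;\ x_i-x_{i-1}\geqslant\tau\ \ (i=1,\dots,N+1)\}$$
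contains $x^*$ and, for some $t_0,c_0>0$,
$$x+t(sg(x)+e)\in K_\tau\qquad(x\in K_\tau,\ 0\leqslant t\leqslant t_0,\ |e|\leqslant c_0).\tag{4}$$
This is condition [9, (6)] with the sign made explicit. Taking $x=x^*$ shows that $K_\tau$ contains the ball of radius $t_0c_0$ about $x^*$.

Let $\alpha_n\in(0,1)$ and $\delta_n\in(0,\tau)$ tend to zero, with $\sum\alpha_n=\infty$. The observation errors are random vectors $U_n\in\mathbb R^{N+2}$ and $V_n\in\mathbb R^N$. At the current point $X_n\in K_\tau$ one computes
$$\tilde\Theta_n=(\tilde A_{n0},\dots,\tilde A_{nN},\tilde L_n)^{\mathsf T}:=\Theta(X_n)-M(X_n)U_n,$$
$$G_{ni}:=(-1)^i\Big[\frac{f(X_{ni}+\delta_n)-f(X_{ni}-\delta_n)-V_{ni}}{2\delta_n}-\sum_{k=0}^N\tilde A_{nk}h_k'(X_{ni})\Big].$$
Random signs $s_n\in\{-1,0,1\}$ are given, and a.s.
$$s_n=s\quad\text{for all large }n.\tag{5}$$
Starting from any $X_1\in K_\tau$, Walk's *shortened* recursion is
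$$X_{n+1}:=X_n+t_n\alpha_ns_nG_n,\tag{S}$$
where $t_n$ is the largest number in $[0,1]$ for which $X_{n+1}\in K_\tau$. The *projected* recursion is
$$X_{n+1}:=\text{the point of }K_\tau\text{ nearest to }X_n+\alpha_ns_nG_n.\tag{P}$$
For $N=1$ the set $K_\tau$ is an interval, and (S) and (P) are identical.

Put $\beta_n:=\prod_{k=1}^n(1-\alpha_k)^{-1}$, so that $1=\beta_0<\beta_n\uparrow\infty$ and $\alpha_n\beta_n=\beta_n-\beta_{n-1}$. For any sequence $(w_n)$ write
$$\Delta w_n:=w_{n+1}-w_n,\qquad\langle w\rangle_n:=\beta_{n-1}^{-1}\sum_{k<n}\alpha_k\beta_kw_k.$$
The estimates of the coefficients and of the signed error are
$$(\bar A_{n0},\dots,\bar A_{nN},\bar L_n)^{\mathsf T}:=\langle\tilde\Theta\rangle_{n+1}.$$
From the definition,
$$\Delta\langle w\rangle_n=\alpha_n(w_n-\langle w\rangle_n).\tag{6}$$
These means preserve limits. Also, for $m_n\geqslant0$,
$$w_n=o(m_n),\quad\langle m\rangle_n=O(1)\quad\Longrightarrow\quad\langle w\rangle_n\to0,\tag{7}$$
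as one sees by splitting off finitely many terms. Throughout, $o(m_n)$ denotes a term of norm at most $\varepsilon_nm_n$ with $\varepsilon_n\to0$.

## 3. ALMOST SURE CONVERGENCE

Let $\mathfrak A_n$ be the $\sigma$-algebra generated by $X_1$ and the $U_k,V_k$ with $k<n$. The noise is required to satisfy either
$$\langle U\rangle_n\to0,\qquad\langle|U|\rangle_n=O(1),\qquad\langle V/\delta\rangle_n\to0\qquad\text{a.s.},\tag{8}$$
or
$$\begin{gathered}\sum\alpha_n^2\,E\big(|U_n|^2+|V_n/\delta_n|^2\big)<\infty,\\ E(U_n\mid\mathfrak A_n)\to0,\qquad E(V_n/\delta_n\mid\mathfrak A_n)\to0\qquad\text{a.s.}\end{gathered}\tag{9}$$
These are the two alternatives of [9, Theorem 1], in vector notation.

**THEOREM 1.** *Let the assumptions of Section 2, including (4), hold together with (8) or (9). Consider the assertion*
$$X_n\to x^*,\qquad\bar A_{nk}\to a_k^*\quad(k=0,\dots,N),\qquad\bar L_n\to\lambda^*.\tag{10}$$

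(a) *For (P), assertion (10) holds a.s. In particular, it holds a.s. for (S) if $N=1$.*

(b) *For (S), outside a null set, (10) holds if and only if $\limsup\operatorname{dist}(X_n,\partial K_\tau)>0$.*

*Proof.* **Step 1: Reduction to one path.** Changing the signs of $f,U_n,V_n,s_n$ if necessary, assume $s=1$. Only countably many sign sequences satisfy (5). We can run the recursion with each of them, keeping $X_1,U_n,V_n$, and unite the exceptional null sets. So we may take $(s_n)$ deterministic, and then $X_n$ is $\mathfrak A_n$-measurable.

By uniform continuity of $f'$,
$$G_n=g(X_n)+W_n+R(X_n)U_n,\tag{11}$$
where $W_{ni}=(-1)^{i+1}V_{ni}/(2\delta_n)+o(1)$ and $R_{ij}(x):=(-1)^i\sum_{k=0}^Nh_k'(x_i)M_{kj}(x)$. The matrix function $R$ is $C^1$ on $K$.

Suppose (9) holds, and let $H_n$ be uniformly bounded $\mathfrak A_n$-measurable matrices. The series $\sum\alpha_nH_n(U_n-E(U_n\mid\mathfrak A_n))$ is an $L^2$-bounded martingale and converges a.s. Kronecker's lemma and $E(U_n\mid\mathfrak A_n)\to0$ give $\langle HU\rangle_n\to0$ a.s. This applies to $H_n=M(X_n)$ and $H_n=R(X_n)$. In the same way $\langle V/\delta\rangle_n\to0$ a.s.

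The first limit in (10) implies the others, because then $\Theta(X_n)\to\Theta(x^*)$ and $\langle M(X)U\rangle_n\to0$. Under (9) the last relation has just been shown. Under (8) it follows from (7) and $M(X_n)U_n=M(x^*)U_n+o(|U_n|)$.

It remains to study $X_n$. Under (9), absorb $R(X_n)U_n$ into $W_n$ and replace $U_n$ by zero in (11). In both cases we may now fix a path on which (11) holds with
$$u_n:=\langle W\rangle_n\to0,\qquad v_n:=\langle U\rangle_n\to0,\qquad\langle|U|\rangle_n=O(1).\tag{12}$$
By (6), $\alpha_nW_n\to0$ and $\alpha_nU_n\to0$. Hence $|\Delta X_n|\leqslant\alpha_n|G_n|\to0$.

Let $z_n:=\Delta X_n-\alpha_nG_n$ be the boundary correction. Call $z$ an *inner normal* at $x\in K_\tau$ if
$$(z,y-x)\geqslant0\qquad\text{for all }y\in K_\tau,\tag{13}$$
and call $n$ *regular* if $z_n$ is an inner normal at $X_{n+1}$. Every $n$ with $z_n=0$ is regular. Under (P) all large $n$ are regular, by the usual characterization of a nearest point.

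**Step 2: Removing the noise.** We construct a sequence $(Z_n)$ with
$$Z_n-X_n\to0,\qquad\Delta Z_n=\alpha_ng(X_n)+z_n+o(\alpha_n+|z_n|).\tag{14}$$
Put $Y_n:=X_n-u_n$. For large $n$ it lies in a fixed compact convex neighborhood of $K_\tau$ in $K$, on which $R$ is Lipschitz. Two applications of (6) give
$$\Delta Y_n=\alpha_n[g(X_n)+u_n+R(X_n)U_n]+z_n,$$
$$\Delta\big(Y_n-R(Y_n)v_n\big)=\alpha_ng(X_n)+z_n+r_n,$$
where
$$r_n=\alpha_n\big[u_n+R(Y_n)v_n+(R(X_n)-R(Y_n))U_n\big]-\big[R(Y_{n+1})-R(Y_n)\big]v_{n+1}.$$
By (12), the Lipschitz bound and the formula for $\Delta Y_n$, we have $r_n=o(\alpha_n(1+|U_n|)+|z_n|)$. Splitting $r_n$ in proportion to these two terms, write
$$r_n=\alpha_nw_n+o(|z_n|),\qquad w_n=o(1+|U_n|),$$
and set $w_n:=0$ for the finitely many omitted indices. Then $\langle w\rangle_n\to0$ by (7). By (6), relation (14) holds for
$$Z_n:=Y_n-R(Y_n)v_n-\langle w\rangle_n.$$

**Step 3: The Lyapunov function.** For $\eta\in(0,1)$ let $C:=(1-\eta)K_\tau+\eta x^*$. By convexity, $K_\tau$ contains the ball of radius $\rho:=\eta t_0c_0$ about each point of $C$. Let $p(x)$ be the point of $C$ nearest to $x$, and for $\Lambda>0$ put
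$$\psi(x):=L(x)-\tfrac12\Lambda|x-p(x)|^2.$$
This function is $C^1$ on $K$, with $\nabla\psi(x)=\nabla L(x)+\Lambda(p(x)-x)$. Since $x^*\in C$, it attains its maximum $\lambda^*$ at $x^*$ and nowhere else.

For $x\in K_\tau$ write $p(x)=(1-\eta)y+\eta x^*$ with $y\in K_\tau$. Both $x$ and $y$ are within $\eta\operatorname{diam}K_\tau$ of $p(x)$. Fix $\eta$ so small that this forces $|g(x)-g(y)|\leqslant c_0$. Then (4) gives $y+t_0g(x)\in K_\tau$, that is, $p(x)+(1-\eta)t_0g(x)\in C$. As $p(x)$ is nearest to $x$, it follows that $(p(x)-x,g(x))\geqslant0$. Thus
$$(\nabla\psi,g)\geqslant(\nabla L,g)\qquad\text{on }K_\tau.\tag{15}$$

If $z\neq0$ is an inner normal at $x$, inserting $y=p(x)-\rho z/|z|$ in (13) gives $(p(x)-x,z)\geqslant\rho|z|$. Also $|x-p(x)|\geqslant\rho$ on $\partial K_\tau$. We can therefore fix $\Lambda$ so large that
$$(\nabla\psi(x),z)\geqslant|z|\qquad\text{for every inner normal }z\text{ at any }x\in K_\tau,\tag{16}$$
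$$\max_{\partial K_\tau}\psi<\min_C\psi.\tag{17}$$

**Step 4: Convergence.** The mutual distances of $X_n,X_{n+1},Z_n,Z_{n+1}$ tend to zero. The mean value theorem, uniform continuity of $\nabla\psi$ near $K_\tau$, and (14) yield
$$\Delta\psi(Z_n)=\alpha_n(\nabla\psi(X_n),g(X_n))+(\nabla\psi(X_{n+1}),z_n)+o(\alpha_n+|z_n|).$$
For large regular $n$, (15) and (16) show that this is at least $\alpha_n[(\nabla L(X_n),g(X_n))-o(1)]$. Consequently, for each $b<\lambda^*$ there is $c>0$ with
$$\psi(Z_{n+1})\geqslant\min\{b,\ \psi(Z_n)+c\alpha_n\}\qquad\text{for all large regular }n.\tag{18}$$
Indeed, if $\psi(X_n)>(b+\lambda^*)/2$, then $\psi(Z_{n+1})>b$ for large $n$. Otherwise $X_n$ lies in a fixed compact set not containing $x^*$, on which $(\nabla L,g)$ has a positive lower bound $2c$ by (3).

Suppose all large $n$ are regular. Then (18) and $\sum\alpha_n=\infty$ give $\psi(Z_n)\geqslant b$ eventually. Since $b<\lambda^*$ is arbitrary, $\psi(X_n)\to\lambda^*$, and so $X_n\to x^*$. This proves (a).

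The condition in (b) is necessary because $x^*$ is an interior point. If it holds, take $\eta$ in Step 3 so small that, in addition, $X_n\in C$ infinitely often. Choose $b$ strictly between the two sides of (17). Then $\psi(Z_n)\geqslant b$ infinitely often. For any sufficiently large such $n$,
$$\psi(X_{n+1})=\psi(Z_n)+o(1)>\max_{\partial K_\tau}\psi.$$
So $X_{n+1}$ is an interior point, which forces $t_n=1$ and $z_n=0$. Now (18) gives $\psi(Z_{n+1})\geqslant b$. By induction all large $n$ are regular, and $X_n\to x^*$ as before. ∎

## 4. FAILURE OF CONVERGENCE

For $N\geqslant2$ the condition in Theorem 1(b) can fail with probability one, even if the error vectors are bounded, centered, independent and identically distributed.

**THEOREM 2.** *Let $N\geqslant2$.*

(a) *Let $f,h_0,\dots,h_N$ be as in Section 2, and let $0<\tau<1/(N+1)$, whether or not (4) holds. Take*
$$X_1=\xi:=(\tau,2\tau,\dots,N\tau),\qquad\alpha_n=(n+1)^{-1},\qquad\delta_n=dn^{-1/4},$$
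$$s_n=s,\qquad U_n=0,\qquad V_n=\sigma_n(1,\dots,1),$$
*where the $\sigma_n$ are independent fair signs and $d>0$ is sufficiently small. Then both (8) and (9) hold, but (S) gives $X_n=\xi$ for all $n$.*

(b) *There are $f,h_0,\dots,h_N$ and $\tau<1/(N+1)$ satisfying all assumptions of [9, Sect. 2], including (2)–(4). For these $\xi\neq x^*$, so [9, Theorem 1] fails.*

*Proof.* (a) Condition (9) holds because $\sum n^{-3/2}<\infty$. Condition (8) follows from $U_n=0$ and Step 1 above. If $X_n=\xi$, then
$$\Big|G_{ni}-\frac{(-1)^{i+1}\sigma_n}{2\delta_n}\Big|\leqslant m:=\|f'\|_\infty+\sum_k|A_k(\xi)|\,\|h_k'\|_\infty.$$
Take $d<\min\{\tau,1/(2m)\}$. Then $G_{n1}$ and $G_{n2}$ have opposite signs, so every positive multiple of $sG_n$ decreases one of the first two coordinates. But all points of $K_\tau$ satisfy $x_1\geqslant\tau$ and $x_2\geqslant2\tau$. Hence $t_n=0$ and $X_{n+1}=\xi$.

(b) Choose a smooth bijection $\varphi$ of $[0,1]$, with $\varphi'>0$ throughout, which equals $(1-\cos\pi t)/2$ near the points $i/(N+1)$, $i=1,\dots,N$. With the Tchebycheff polynomial $T_{N+1}$, put
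$$h_k:=\varphi^k,\qquad f:=T_{N+1}(1-2\varphi).$$
In the variable $\varphi$ this is the classical polynomial example of [9, Sect. 2]. The change of variable multiplies $\partial_iL$ and $g_i$ by $\varphi'(x_i)$, so (2) and (3) persist. Nontrivial linear combinations of $f,h_0,\dots,h_N$ have at most $N+1$ zeros counted with multiplicity, as [9] also requires.

Here $x_i^*=i/(N+1)$, $a_k^*=0$ and $\lambda^*=1$. Differentiating (1) and using $g(x^*)=0$ gives $\nabla A_k(x^*)=0$. Since $f(t)=\cos((N+1)\pi t)$ near $x_1^*,\dots,x_N^*$, we obtain
$$g(x)=-\mu(x-x^*)+o(|x-x^*|),\qquad\mu:=\pi^2(N+1)^2.$$

Put $\kappa:=1-(N+1)\tau$. Then $K_\tau=x^*+\kappa(\overline K-x^*)$. This set has diameter $O(\kappa)$ and contains the ball of radius $r\kappa$ about $x^*$, where $r>0$ depends only on $N$. For small $\kappa>0$,
$$|g(x)+\mu(x-x^*)|\leqslant c_0:=\mu r\kappa/2\qquad(x\in K_\tau).$$
Thus $x+(g(x)+e)/\mu$ lies in that ball whenever $x\in K_\tau$ and $|e|\leqslant c_0$. Convexity gives (4) with $t_0=1/\mu$. Finally, $x^*$ is an interior point, whereas $\xi$ is a vertex. ∎

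*Remark 1.* An interior starting point does not rescue (S). From any fixed $X_1$, a suitable deterministic value of $V_1$ gives $X_2=\xi$ without affecting (8) or (9). The step that fails in Walk's proof is the bound $\|X_n'-X_n\|\leqslant\varepsilon$ following [9, (21)]. In the example his auxiliary sequence $X_n'$ leaves $\xi$ approximately in the direction $g(\xi)$, while $X_n$ stays there.

*Remark 2.* Condition (4) is a real hypothesis. Contrary to a statement in [9, Sect. 2], it need not hold for small $\tau$. Let $N=2$, $h_k(t)=t^k$ and $f(t)=-t^3$, so that $\lambda^*=1/32$. At $\xi=(\tau,2\tau)$ the cubic $q=f-\sum A_k(\xi)h_k$ satisfies
$$0=q(2\tau)-q(0)=2\tau q'(\tau)-2\tau^3.$$
Hence $g_1(\xi)=-\tau^2<0$, which violates (4).

One can dispense with (4) by restarting, as in [3]. Fix $x^\circ\in K$. Accept the point $X_n+\alpha_ns_nG_n$ if it lies in $K_\tau$, and otherwise put $X_{n+1}:=x^\circ$. *Under the remaining assumptions of Theorem 1, this recursion satisfies (10) a.s. for every sufficiently small $\tau$.*

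To prove this, let $s=1$. By the Haar condition $L$ has no zero, so $L>0$ on $K$. Moreover $L(x)\to0$ as $x\to\bar x\in\partial K$. Indeed, some linear combination $h$ of the $h_k$ interpolates $f$ at the at most $N+1$ distinct points among $\bar x_0,\dots,\bar x_{N+1}$, and de la Vallée Poussin's bound gives $L(x)\leqslant\max_i|f(x_i)-h(x_i)|\to0$. For small $\tau$, therefore, $x^*$ and $x^\circ$ are interior points of $K_\tau$, and
$$\max_{\partial K_\tau}L<b:=L(x^\circ)/2.$$

Steps 1 and 2 apply unchanged, except that $\Delta X_n\to0$ is known only along the steps without a restart. At those steps $z_n=0$ for large $n$, so (18) holds there with $\psi=L$. If $n$ is large and $L(Z_n)\geqslant b$, then $X_n$ is at least a fixed distance from $\partial K_\tau$. Since $\alpha_nG_n\to0$, no restart occurs at $n$, and (18) gives $L(Z_{n+1})\geqslant b$. By induction, a sufficiently late restart is the last one. Thus (18) holds for all large $n$, for every $b<\lambda^*$, and (10) follows as in Step 4.
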